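# Unequal View Allocation in Bilinear Contrastive Representation Learning via Minimax Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Zhou (2026) derive a scaling law for a sketched bilinear contrastive model in which every latent is seen through two views. We determine how far this law can be improved when the same budget of views may be distributed over latents in any way. For every list of view counts, we find the minimax risk up to constants. Suppose the signal-to-noise ratio in direction $i$ decays like $i^{-\delta}$. For $\delta>1$, every equal allocation is polynomially suboptimal, however its count is tuned. Each additional distinct count strictly improves the exponent, which we compute exactly. A power-law allocation of $V$ views attains risk $V^{-\min\{1,(2\delta-1)/(1+\delta)\}}$, with a factor $\log^2V$ at $\delta=2$. A matching lower bound holds for all estimators and all sequential sampling rules. In particular, for $\delta>2$ the infinite-dimensional score can be learned at the parametric rate. For the spectra in the experiments of Chen et al., the data exponent rises from $1/2$ to $4/5$ and no further.

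## 1 Introduction

Contrastive models learn from several views of one item, such as crops of an image. Every view must be processed, so the total number of views is a natural unit of cost. The standard recipe draws two views per item. Multi-crop and poly-view training draw more (Caron et al., 2020; Shidani et al., 2024), but they also give every item the same number.

This leaves an allocation question. Given $V$ views, how many items should be used, and how many views should each one receive?

Scaling laws in solvable models make the question precise. Building on sketched regression (Lin et al., 2024), Chen et al. (2026) analyze gradient descent (GD) for a bilinear score of width $M$ trained on $N$ Gaussian pairs. Put $q=2\delta-1$. At their balanced training horizon, the excess risk is of order $M^{-q}+M^2/N$. The factor $M^2$ is their *product effective dimension*. It distinguishes their law from that of regression, where the factor is $M$. Their theorem concerns one algorithm and one sampling scheme, so it does not say how much this factor can be reduced.

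Earlier work on view counts does not settle this. Shidani et al. (2024) prove that extra views reduce the variance of the objective, and observe gains from trading items for views. Agrawal et al. (2024) report related savings in data. Neither gives minimax rates. For a single intraclass correlation, it is classical that the best group size is about the inverse of that correlation (Robertson, 1959). The contrastive model has infinitely many correlations in an unknown basis, and they call for different group sizes.

We keep the latent model and test risk of Chen et al. and prove three results.

- **A minimax law for every allocation.** One formula gives the risk for every width and every list of view counts. An explicit estimator attains it.
- **The best allocation.** A fixed power-law allocation is optimal even among sequential rules. It replaces the effective dimension $M^2$ by $M^{(2-\delta)_+}$, up to logarithms at $\delta=2$.
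- **A strict hierarchy.** For $\delta>1$, we find the optimal exponent with $s$ distinct view counts, for every $s$. Reaching the unrestricted optimum requires at least of order $\log\log V$ distinct counts.

**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on $a,b,c_0,c_1$ from Assumption 1. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x\wedge y=\min\{x,y\}$. The index $k$ always ranges over $\mathbb D=\{1,2,4,\dots\}$.

## 2 Preliminary

### 2.1 Problem Setup

**Latents and views.** Let $z_n\sim\mathcal N(0,\Lambda_z)$ and $\epsilon_{n,t}\sim\mathcal N(0,\Lambda_\epsilon)$ be independent elements of $\ell^2$. Given a sketch $S:\ell^2\to\mathbb R^M$, the $t$-th view of latent $n$ is
$$x_{n,t}=S(z_n+\epsilon_{n,t}).$$
Write $C_M=S\Lambda_zS^\top$, $\Gamma=S\Lambda_\epsilon S^\top$ and $\Sigma=C_M+\Gamma$.

**Contrastive risk.** A score $x^\top Ay$ is tested on two views of a fresh latent. With infinitely many negatives, its contrastive risk is (Chen et al., 2026)
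$$R_M(A)=-\langle A,C_M\rangle+\tfrac12\operatorname{tr}(A^\top\Sigma A\Sigma).$$
The minimizer is $A^\star=\Sigma^{-1}C_M\Sigma^{-1}$. Let $\mathcal E(A)$ be the excess of $R_M(A)$ over the best unsketched risk.

**Designs.** A *fixed design* is a list $\mathbf m=(m_1,\dots,m_N)$, possibly empty, of integers $m_n\ge2$. It reveals $m_n$ views of latent $n$ and uses $V=\sum_nm_n$ views. The setting of Chen et al. is $m_n\equiv2$.

A *sequential rule* with budget $(N,V)$ runs for $V$ steps. At each step it selects $n\le N$, using past observations and an independent random seed, and receives the next view of that latent. Its final counts $m_n\ge0$ are random.

### 2.2 Assumptions

**Assumption 1 (Aligned power laws).** The operators $\Lambda_z,\Lambda_\epsilon$ have a common orthonormal eigenbasis $(u_i)$, with eigenvalues
$$\lambda_{z,i}\in[c_0i^{-a},c_1i^{-a}],\qquad \lambda_{\epsilon,i}\in[c_0i^{-b},c_1i^{-b}].$$
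Here $0<c_0<c_1$, $b>1$, and $\delta=a-b\in(\frac12,b+\frac12)$.

This is the exponent range of the main theorem of Chen et al. Our lower bounds use the strict inequality $c_0<c_1$.

**Assumption 2 (Truncation sketch).** For some orthonormal basis $(v_i)$ of $\mathbb R^M$, we have $Su_i=v_i$ for $i\le M$ and $Su_i=0$ for $i>M$.

Chen et al. also allow bounded rescalings of the retained directions, which only change the constants. Put $\kappa_i=\lambda_{z,i}/(\lambda_{z,i}+\lambda_{\epsilon,i})$ and $\|Y\|_\Sigma=\|\Sigma^{1/2}Y\Sigma^{1/2}\|_F$. Completing the square gives
$$\mathcal E(A)=\tfrac12\sum_{i>M}\kappa_i^2+\tfrac12\|A-A^\star\|_\Sigma^2,\qquad \sum_{i>M}\kappa_i^2\asymp M^{-q}.\tag{1}$$

The learner knows $a,b,c_0,c_1$, but neither the eigenvalues nor the bases. Define
$$\mathfrak R(M,\mathbf m)=\inf_{\widehat A}\sup\mathbb E\,\mathcal E(\widehat A),$$
where the supremum is over all instances satisfying both assumptions. Define $\mathfrak R^\star(M,N,V)$ by also taking the infimum over sequential rules with budget $(N,V)$.

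## 3 Main Results

### 3.1 Minimax Scaling Law

For view counts $\mathbf m$, set
$$P_k=\sum_n(m_n\wedge k^\delta)^2,\qquad \Phi(\mathbf m)=\sum_{k\in\mathbb D}\frac{k^2}{P_k+k^{q+2}}.$$

**Theorem 1 (Scaling law for every design).** Under Assumptions 1 and 2, for every $M\ge1$ and every fixed design,
$$\mathfrak R(M,\mathbf m)\asymp\underbrace{M^{-q}}_{\text{approximation}}+\underbrace{\Phi(\mathbf m)}_{\text{sampling}}.$$

**Interpretation.** Directions with index of order $k$ carry about $k^2$ unknown entries and signal energy $k^{-q}$. Their term in $\Phi$ is of order $\min\{k^2/P_k,k^{-q}\}$, so $P_k$ acts as a sample size. A latent with $m$ views supplies about $m^2$ positive pairs. At scale $k$ these are as useful as independent pairs until $m$ reaches $k^\delta$, where the gain saturates. Information per view therefore peaks at a different count for each scale.

Put
$$\psi(N)=\sum_k\frac{k^{2-2\delta}}{N+k}\asymp\begin{cases}N^{-q},&\delta<1,\\ N^{-1}\log(eN),&\delta=1,\\ N^{-1},&\delta>1.\end{cases}$$
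For equal counts $m_n\equiv m$, the theorem becomes
$$\mathfrak R(M,\mathbf m)\asymp M^{-q}+\psi(N)+(Nm^2)^{-q/(q+2)}.\tag{2}$$
At $m=2$ the best rate is $N^{-q/(q+2)}$, the minimum of $M^{-q}+M^2/N$. Any improvement on it must change the sampling scheme.

**An optimal estimator.** For $V\le3$, output zero. Otherwise, let $J$ be the largest $k$ with $P_k\ge k^{q+2}$, and put $\tau_k=k^{-b}$.

1. Compute the mean $\bar x_n$ of each latent's views and the contrasts
$$\frac{x_{n,1}+\dots+x_{n,t}-t\,x_{n,t+1}}{\sqrt{t(t+1)}},\qquad 1\le t<m_n.$$
Let $\widehat\Gamma$ and $\widehat\Gamma'$ be the empirical second-moment matrices of two disjoint sets of $\nu=\lfloor(V-N)/2\rfloor$ contrasts.
2. For $k\le J$, define
$$w_{nk}=\frac{(m_n\wedge k^\delta)^2}{P_k},\qquad \widehat C_k=\sum_nw_{nk}\Big(\bar x_n\bar x_n^\top-\frac{\widehat\Gamma'}{m_n}\Big).$$
3. Let $(\hat\sigma_i,\hat v_i)$ be the eigenpairs of $\widehat\Gamma$. Let $k(i,j)$ be the largest $k\le J$ with $\max\{\hat\sigma_i,\hat\sigma_j\}\le\tau_k$, or $1$ if there is none. Define $\widetilde C$ by $\hat v_i^\top\widetilde C\hat v_j=\hat v_i^\top\widehat C_{k(i,j)}\hat v_j$.
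4. Put $\mathscr S(Y)=\frac12(\widehat\Gamma Y+Y\widehat\Gamma)+\tau_JY$ and $f(t)=t_+/(1+t_+)^2$. Applying $f$ to eigenvalues, output
$$\widehat A=\mathscr S^{-1}f(\widehat T),\qquad\text{where }\widehat T=\mathscr S^{-1}\widetilde C.$$

**Proof sketch.** For the lower bound, we hide an independent random symmetric matrix at each scale and compute the Fisher information in each successive view. For the upper bound, the difficulty is that the scales are defined by an unknown basis with no eigenvalue gaps. We bound the leakage of strong population directions into weak empirical directions. The map $\mathscr S^{-1}$ divides by arithmetic means of eigenvalues, whereas whitening divides by geometric means. This suppresses the noise between distant scales.

### 3.2 View Budget Allocation

**Theorem 2 (Best allocation, including sequential rules).** For $M\ge1$, $V\ge2$ and $1\le N\le V$,
$$\mathfrak R^\star(M,N,V)\asymp M^{-q}+\psi(N)+\chi(V),\qquad 
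\chi(V)=\begin{cases}V^{-q/(1+\delta)},&\delta<2,\\ V^{-1}\log^2V,&\delta=2,\\ V^{-1},&\delta>2.\end{cases}$$
A fixed design attains this rate. For each $k\le V^{1/(1+\delta)}$, it spends a share of the views proportional to $k^{1-\delta/2}$ on latents with $\lfloor2k^\delta\rfloor$ views each. If this requires more than $N$ latents, it keeps the $N$ with the most views.

Suppose now that latents are plentiful, so $N=V$ and $\psi(N)\lesssim\chi(V)$. For $\delta<1$, equation (2) shows that the equal count $m\asymp V^{\delta/(1+\delta)}$ is optimal. For $\delta>1$, no bounded number of distinct counts is enough.

**Theorem 3 (Hierarchy of exponents).** Let $\delta>1$, $s\ge1$ and $V\ge2$. Let $\Phi_s(V)$ be the minimum of $\Phi$ over fixed designs with at most $V$ views and at most $s$ distinct counts. Then
$$\tfrac14V^{-q/(q+\beta_s)}\le\Phi_s(V)\lesssim s^2\,V^{-q/(q+\beta_s)},\qquad \beta_s=\Big(\sum_{r=0}^{s-1}(\delta-1)^r\Big)^{-1}.$$
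The sequence $\beta_s$ decreases strictly from $1$ to $(2-\delta)_+$. As $V\to\infty$, attaining $\chi(V)$ up to a constant requires $s\gtrsim\log\log V$.

**Allocation intuition.** The rate $V^{-q/(q+\beta)}$ is the minimum of $M^{-q}+M^\beta/V$, so $M^\beta$ plays the role of effective dimension. Pairs have $\beta=2$. The best equal count has $\beta=1$, as in regression. It cannot do better because the leading directions need many latents, while the weak directions need many views of a few latents. Unequal counts meet both needs.

The weights in step 2 must also vary with the scale. Suppose $\Gamma$ is known and one pools the data as $\widehat C=\sum_nw_n(\bar x_n\bar x_n^\top-\Gamma/m_n)$, with deterministic weights summing to one. Lemma 5(i) and Cauchy–Schwarz give
$$\mathbb E\|\Gamma^{-1/2}(\widehat C-C_M)\Gamma^{-1/2}\|_F^2\gtrsim\sum_nw_n^2\Big(1+\frac M{m_n}\Big)^2\ge4M\sum_n\frac{w_n^2}{m_n}\ge\frac{4M}V.$$
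The pooled estimate therefore has effective dimension at least $M$ under every design.

### 3.3 Compute Budget Allocation

We charge $\mathcal C=LVM^2$ for $L\ge1$ passes over the views. For pairs this is the proxy of Chen et al., up to a factor of two. Their allocation gives GD the exponent $q/\max\{4b+3,\,2b+4+q\}$, ignoring logarithms.

**Proposition 1 (Optimal compute exponents).** Take $\beta=2$ for pairs, $\beta=\beta_s$ for at most $s$ counts when $\delta>1$, and $\beta=(2-\delta)_+$ for unrestricted sampling when $\delta\ne2$. In each class, the smallest worst-case excess risk at budget $\mathcal C$ is of order
$$\mathcal C^{-q/(q+2+\beta)},$$
with constants that may also depend on $s$. It is attained with $L\asymp1$, $M\asymp\mathcal C^{1/(q+2+\beta)}$ and $V\asymp M^{q+\beta}$.

## 4 Worked Example

The experiments of Chen et al. use $a=2.6$ and $b=1.1$, so $\delta=3/2$ and $q=2$. The table evaluates the theoretical exponents at these values.

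| Sampling and algorithm | $\beta$ | Exponent in $V$ | Exponent in $\mathcal C$ |
|---|---|---|---|
| Pairs, GD (Chen et al.) | $2$ | $1/2$ | $10/41$ |
| Pairs, best estimator | $2$ | $1/2$ | $1/3$ |
| Best equal count | $1$ | $2/3$ | $2/5$ |
| Two distinct counts | $2/3$ | $3/4$ | $3/7$ |
| Three distinct counts | $4/7$ | $7/9$ | $7/16$ |
| Any design or sequential rule | $1/2$ | $4/5$ | $4/9$ |

Every row after the first has a matching lower bound over all estimators. The gain between the first two rows comes from replacing GD by a direct solver. All later gains come from the allocation of views.

## 5 Inspirations and Limitations

The model, the risk identity (1) and the compute proxy come from Chen et al. (2026). Statistically, the model is a one-way random-effects model. The use of means and contrasts is classical, as is the preferred count $k^\delta$ at a single scale (Robertson, 1959). Fan and Johnstone (2019) study the spectra of high-dimensional estimators in such models.

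Horiguchi, Ma and Szabó (2023) obtain minimax trade-offs between subjects and a common sampling depth for function estimation. The preprint arXiv:2612.50815 studies budgeted and sequential replication for another target, the distribution of scalar subject means.

Several proof ideas are borrowed. The budget split in Theorem 2 is the square-root rule familiar from multilevel Monte Carlo (Giles, 2008). The recursion in Theorem 3 resembles the grids used for batched bandits (Perchet et al., 2016). The lower bound uses the van Trees method (Gill and Levit, 1995). Lemma 2 is a relative perturbation argument in the spirit of Jirak and Wahl (2018).

The results have the following limitations.

- **Independent views.** Views must be conditionally independent and available on demand. A corpus consisting only of pairs is subject to (2) with $m=2$.
- **Worst-case Gaussian instances.** The estimator uses spectral alignment and known exponents. Particular spectra may be easier than the minimax rate indicates.
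- **Compute model.** Proposition 1 is a lower bound for the stated proxy, not for arithmetic complexity. We do not claim that GD attains it.

## 6 Conclusion

In the bilinear contrastive model, the effective dimension depends on how views are sampled. For $\delta>1$, its exponent is $2$ for pairs, $1$ for the best equal count, and $(2-\delta)_+$ for the best unequal allocation. Sequential sampling gives no further improvement. It remains open whether a scale-weighted training loss can realize these gains with nonlinear encoders.

# Supplementary Material

Appendix A derives the main results from a general lower bound, proved in Appendix B, and a general upper bound, proved in Appendix C. Appendix D collects the auxiliary lemmas.

## A Preliminary

### A.1 Appendix notation

Write $\Gamma=\sum_i\sigma_iv_iv_i^\top$ and $T=\Gamma^{-1}C_M=\sum_i\theta_iv_iv_i^\top$. Then
$$\sigma_i\asymp i^{-b},\qquad\theta_i\asymp i^{-\delta},\qquad\Sigma=\Gamma(I+T),\qquad A^\star=\Gamma^{-1}f(T).$$
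The function $f$ is $1$-Lipschitz and vanishes at zero. We often use $q+2=2\delta+1$.

### A.2 Proof of Theorem 1

A fixed design has $N\le P_k$, so Lemma 1 gives the lower bound. Lemma 4 and (1) give the upper bound.

For equal counts, the $k$-th term of $\Phi$ is the larger of $k^2/(Nm^2+k^{q+2})$ and $k^{2-2\delta}/(N+k)$. Summing over $k$ gives (2). ∎

### A.3 Proof of Theorem 2

Let $K$ be the largest $k\le V^{1/(1+\delta)}$ and put $\zeta=\sum_{k\le K}k^{1-\delta/2}$. Evaluating the geometric sum gives $\zeta^2/V\asymp\chi(V)$ and $K^{-q}\lesssim\chi(V)$.

**Lower bound.** Apply Lemma 1. The inequality $N+\mathbb EP_k\le2Nk^{2\delta}$ gives the term $\psi(N)$.

For every integer $m\ge0$,
$$\sum_kk^{-\delta}(m\wedge k^\delta)^2=\sum_{k^\delta\le m}k^\delta+m^2\sum_{k^\delta>m}k^{-\delta}\lesssim m.$$
Hence $U_k=k^{-\delta}(N+\mathbb EP_k+k^{q+2})$ satisfies $\sum_{k\le K}U_k\lesssim N+V+K^{1+\delta}\lesssim V$. By Cauchy–Schwarz, the sum in Lemma 1 is at least
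$$\sum_{k\le K}\frac{k^{2-\delta}}{U_k}\ge\frac{\zeta^2}{\sum_{k\le K}U_k}\gtrsim\chi(V).$$

**Upper bound.** For $k\le K$, put $V_k=Vk^{1-\delta/2}/\zeta$. Take $n_k=\lfloor V_k/(2k^\delta)\rfloor$ latents with $\lfloor2k^\delta\rfloor$ views each. If there are more than $N$ latents, keep the $N$ with the most views. The design uses at most $V$ views.

At least $N\wedge n_k$ retained latents have $k^\delta$ or more views, so $P_k\ge k^{2\delta}(N\wedge n_k)$. Since $n_k+k\ge V_k/(2k^\delta)$,
$$\Phi\le\sum_{k\le K}\Big(\frac{k^{2-2\delta}}{N+k}+\frac{2k^{2-\delta}}{V_k}\Big)+\sum_{k>K}k^{-q}\lesssim\psi(N)+\frac{\zeta^2}V+K^{-q}.$$
Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Fix an admissible design, and put $\varepsilon=\Phi(\mathbf m)$ and $B=2V\varepsilon$. The term $k=1$ gives $\varepsilon\ge1/(N+1)\ge1/V$, so $B\ge2$. Say that a count $m$ of the design *serves* $k$ if
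$$k^2/B\le m\le Bk^{2\delta-2}.$$

Every $k$ with $k^{-q}\ge2\varepsilon$ is served. Indeed, for such $k$,
$$\frac{k^2}{2\varepsilon}\le\frac{k^2}\varepsilon-k^{q+2}\le P_k\le V\max_n\min\{m_n,\,k^{2\delta}/m_n\}.$$
If one count serves both $k$ and $k'$, then $k'\le Bk^{\delta-1}$. This includes the case $k'=k$.

Start from $k_0=1$. While $k_t$ is served, let $k_{t+1}$ be the smallest element of $\mathbb D$ exceeding $Bk_t^{\delta-1}$. The sequence increases strictly, and no count serves two of its terms. It therefore reaches an unserved $k_t$ with $t\le s$.

Iterating $k_{r+1}\le2Bk_r^{\delta-1}$ gives $k_t\le(2B)^{1/\beta_s}$. Since $k_t$ is unserved,
$$4\varepsilon>k_t^{-q}\ge(4V\varepsilon)^{-q/\beta_s}.$$
Rearranging gives $4\varepsilon\ge V^{-q/(q+\beta_s)}$.

**Upper bound.** Now put $B=V^{\beta_s/(q+\beta_s)}$, $j_0=1$ and $j_r=Bj_{r-1}^{\delta-1}$. Then $j_r=B^{1/\beta_r}$ increases with $r$, and $j_s^{-q}=B/V$. For $1\le r\le s$, set
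$$h_r=j_r^2/B=Bj_{r-1}^{2\delta-2}\ge1.$$
Take $n_r=\lfloor V/(2sh_r)\rfloor$ latents with $\lfloor2h_r\rfloor$ views each. Since $k^{q+2}\ge k^{2\delta}$, we have $P_k+k^{q+2}\ge(n_r+1)(h_r\wedge k^\delta)^2$ for every $r$. Thus
$$\frac{k^2}{P_k+k^{q+2}}\le\frac{2s}V\Big(\frac{k^2}{h_r}+h_rk^{2-2\delta}\Big)=\frac{2sB}V\Big[\Big(\frac k{j_r}\Big)^2+\Big(\frac{j_{r-1}}k\Big)^{2\delta-2}\Big].$$
The sum over $k\in[j_{r-1},j_r]$ is $\lesssim sB/V$. The terms with $k>j_s$ contribute $\lesssim j_s^{-q}$. Summing over $r$ gives $\Phi\lesssim s^2B/V$, as claimed.

**Number of counts.** The formula for $\beta_s$ gives $\beta_s-(2-\delta)_+\gtrsim c^s$ for some $c=c(\delta)\in(0,1)$. By the lower bound, $\Phi_s(V)\lesssim\chi(V)$ forces $c^s\log V\lesssim\log\log V$ for large $V$. Hence $s\gtrsim\log\log V$. ∎

### A.5 Proof of Proposition 1

By Theorems 1–3, the optimal risk in each class is of order $M^{-q}+V^{-q/(q+\beta)}$. Put $M_0=\mathcal C^{1/(q+2+\beta)}$. The constraint $VM^2\le\mathcal C$ forces $M\le M_0$ or $V\le M_0^{q+\beta}$. The risk is therefore $\gtrsim M_0^{-q}$, and the stated allocation attains this order.

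Each entry of $\widetilde C$ uses only one set of weights. The estimator thus needs $O(VM^2+M^3)$ operations and two $M\times M$ eigendecompositions. Since $q+\beta>1$, we have $M\lesssim V$, so this is the cost of $O(1)$ passes. ∎

## B Lower Bound

**Lemma 1 (General lower bound).** For each $M$ there is a prior on admissible instances such that every sequential rule with budget $(N,V)$ and every estimator satisfy
$$\mathbb E\,\mathcal E(\widehat A)\gtrsim M^{-q}+\sum_k\frac{k^2}{N+\mathbb EP_k+k^{q+2}}.$$
Both expectations include the prior.

*Proof.* By (1), the risk is $\gtrsim M^{-q}$. This also dominates the terms with $k>M$, so we consider $k\le M$.

**Step 1: the instances.** Choose $\eta\in(0,\frac12]$ so that $\omega=c_0(1-\eta)^{-a}/c_1<1$, and put $\rho=(1-\omega)/3$. The coordinate blocks
$$I_k=\{i:(1-\eta)k<i\le k\}$$
are disjoint and have sizes $\lceil\eta k\rceil$. On $I_k$, set
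$$\Lambda_\epsilon=c_1k^{-b}I,\qquad\Lambda_z=c_1k^{-b}T_k,\qquad T_k=k^{-\delta}\big((\omega+\rho)I+\rho X_k\big),$$
where $X_k$ is symmetric and $\|X_k\|\le1$. Give all other coordinates fixed admissible variances, and let $S$ keep the first $M$ coordinates. The spectrum of $T_k$ lies in $k^{-\delta}[\omega,1-\rho]$. By the choice of $\omega$, both assumptions hold.

The matrix $\Sigma$ is block diagonal and dominates $c_1k^{-b}I$ on $I_k$. Hence
$$\|\widehat A-A^\star\|_\Sigma^2\ge\sum_{k\le M}\|c_1k^{-b}\widehat A_{I_kI_k}-f(T_k)\|_F^2.$$
Let $\widehat X_k$ minimize the $k$-th summand over symmetric matrices of norm at most one. Since $f'\ge\rho/8$ on $[0,1-\rho]$, the inverse of $f$ on this interval is Lipschitz. The triangle inequality and Lemma 6 give
$$\|\widehat A-A^\star\|_\Sigma^2\gtrsim\sum_{k\le M}k^{-2\delta}\|\widehat X_k-X_k\|_F^2.\tag{3}$$

**Step 2: the prior.** Fix $k$ and put $d=|I_k|\asymp k$. Let $\varphi$ be the density of $(\Xi+\Xi^\top)/(8\sqrt d)$, where $\Xi$ is a $d\times d$ standard Gaussian matrix. In the Frobenius geometry, $\varphi$ is isotropic with variance $1/(16d)$. The standard bound $\mathbb E\|\Xi\|\le2\sqrt d$ gives $\int\|X\|\varphi\le\frac12$.

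Put $h(X)=(1-\|X\|)_+$ and $\pi_k=\varphi h^2/\int\varphi h^2$. By Jensen's inequality, $\int\varphi h^2\ge\frac14$. Since $h$ is $1$-Lipschitz,
$$\int\|\nabla\log\pi_k\|_F^2\,\pi_k\le4\int\|h\nabla\log\varphi+2\nabla h\|_F^2\,\varphi\lesssim k^3.\tag{4}$$
Draw the $X_k$ independently from these densities.

**Step 3: information in a view.** Generate the entire array $(x_{n,t})$ in advance and let the rule reveal its entries. Rows are independent, and each selection depends only on the seed and on revealed entries. Given the past, the next view of a latent therefore has its conditional law given that latent's earlier views. The likelihood $p$ is the product of these conditional densities, and its score is a sum of martingale differences.

Only the coordinates in $I_k$ have a law depending on $T_k$. Rescale them so that the noise has covariance $I$. Given $t$ views with sum $y$, the next view has law $\mathcal N(Gy,I+G)$, where $G=T_k(I+tT_k)^{-1}$. When $T_k$ moves in a symmetric direction $U$, the derivative of $G$ is
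$$\dot G=(I+tT_k)^{-1}U(I+tT_k)^{-1}.$$
Because $I+G\succeq I$, the conditional Fisher information in this direction is at most $\|\dot Gy\|^2+\|\dot G\|_F^2$.

For a fixed row $n$ and a fixed $t$, write $y=\sqrt t\,(I+tT_k)^{1/2}g_{n,t}$. In the full array, $g_{n,t}\sim\mathcal N(0,I_d)$. Put $\alpha_t=1+t\omega k^{-\delta}$, so that $I+tT_k\succeq\alpha_tI$. An orthonormal basis of symmetric matrices satisfies $\sum_UU^2=\frac{d+1}2I$. The trace of the conditional information is therefore at most
$$d\,t\,\alpha_t^{-3}\|g_{n,t}\|^2+d^2\alpha_t^{-4}.$$

The rule may favor latents with large $\|g_{n,t}\|$. To control this, use $\|g\|^2\le4d+(\|g\|^2-4d)_+$ and
$$\mathbb E(\|g\|^2-4d)_+\le4\,\mathbb Ee^{\|g\|^2/4-d}\le4e^{-d/2}.$$
We sum the excess terms over all entries of the array, whether revealed or not. This gives
$$\mathbb E\|\nabla_{T_k}\log p\|_F^2\le4d^2\,\mathbb E\sum_n\sum_{t<m_n}\frac{t+1}{\alpha_t^3}+4Nd\,e^{-d/2}\sum_{t\ge0}\frac t{\alpha_t^3}.$$
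We have $\sum_{t<m}(t+1)\alpha_t^{-3}\lesssim(m\wedge k^\delta)^2$, including for $m=\infty$. Also $d\,e^{-d/2}k^{2\delta}\lesssim1$. Changing variables to $X_k$ yields
$$\mathbb E\|\nabla_{X_k}\log p\|_F^2\lesssim k^{2-2\delta}(N+\mathbb EP_k).\tag{5}$$

**Step 4: the van Trees argument.** The likelihood is smooth in $X_k$. The density $\pi_k$ is Lipschitz and vanishes on the boundary of its compact support. Integration by parts in $X_k$ gives
$$\mathbb E\big\langle\widehat X_k-X_k,\ \nabla_{X_k}\log(p\,\pi_k)\big\rangle=\frac{d(d+1)}2.$$
By Cauchy–Schwarz, (4) and (5),
$$\mathbb E\|\widehat X_k-X_k\|_F^2\gtrsim\frac{k^4}{k^{2-2\delta}(N+\mathbb EP_k)+k^3}.$$
Substituting into (3) proves the lemma. ∎

## C Upper Bound

If $V\le3$, then $\Phi\ge\frac12$ and the zero estimator suffices. Assume $V\ge4$. The contrasts are independent $\mathcal N(0,\Gamma)$ vectors. They are also independent of the means $\bar x_n\sim\mathcal N(0,C_M+\Gamma/m_n)$. Since all $m_n\ge2$, we have $\nu\ge V/6$ and $N\le3\nu$.

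The ratio $P_k/k^{2\delta}$ is nonincreasing, so $P_k\ge k^{q+2}$ exactly when $k\le J$. Also $P_k\le k^\delta V$. Consequently,
$$J^{1+\delta}\le V,\qquad J^{-q}+\sum_{k\le J}\frac{k^{2-\delta}}V\le J^{-q}+\sum_{k\le J}\frac{k^2}{P_k}\lesssim\Phi.\tag{6}$$

### C.1 Leakage between scales

For $k\le J$, define
$$\Delta=\widehat\Gamma-\Gamma,\qquad\Gamma_k=\Gamma+\tau_kI,\qquad\widehat\Gamma_k=\widehat\Gamma+\tau_kI,$$
$$W_k=\Gamma_k^{-1/2}\Delta\Gamma_k^{-1/2},\qquad\xi_k=k^{1-\delta}+\|W_k\|_F^2.$$
The matrix $W_k$ is a sample covariance error for the covariance $\Gamma\Gamma_k^{-1}$. This covariance has norm at most one and trace $\lesssim k$, because $b>1$. Lemma 5 and $k^2/V\le k^{1-\delta}$ give
$$\mathbb E\|W_k\|^4\lesssim\frac{k^2}{V^2},\qquad\mathbb E\|W_k\|_F^2\lesssim\frac{k^2}V,\qquad\mathbb E\xi_k^2\lesssim k^{2-2\delta}.\tag{7}$$

Let $\mathcal G=\{\|W_J\|\le\frac12\}$. Since $J\le V^{2/3}$, Lemma 5(iii) gives $\mathbb P(\mathcal G^c)\lesssim e^{-cV}$ for some $c>0$. On $\mathcal G$,
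$$\tfrac12\Gamma_k\preceq\widehat\Gamma_k\preceq\tfrac32\Gamma_k\qquad\text{for all }k\le J.\tag{8}$$
Put $Q_1=I$. For $k\ge2$, let $Q_k$ be the spectral projector of $\widehat\Gamma$ for the interval $[0,\tau_k]$.

**Lemma 2 (Leakage).** On $\mathcal G$, for every $k\le J$, we have $\|\Gamma_k^{1/2}Q_k\|^2\lesssim\tau_k$ and
$$\operatorname{tr}(Q_k\Gamma)\lesssim\tau_kk^\delta\xi_k,\qquad\operatorname{tr}(Q_kC_M)+\operatorname{tr}(Q_k\Gamma_kT^2)\lesssim\tau_k\xi_k.$$

*Proof.* For $k=1$, all left-hand sides are bounded and $\xi_1\ge1$. Let $k\ge2$. By (8), $Q_k\Gamma_kQ_k\preceq2Q_k\widehat\Gamma_kQ_k\preceq4\tau_kI$, which is the first claim.

Suppose $\sigma_l\ge2\tau_k$. The identity $\hat v_j^\top\Delta v_l=(\hat\sigma_j-\sigma_l)\hat v_j^\top v_l$ gives $\|Q_kv_l\|\le2\|Q_k\Delta v_l\|/\sigma_l$. Moreover,
$$Q_k\Delta v_l=\sqrt{\sigma_l+\tau_k}\;Q_k\Gamma_k^{1/2}W_kv_l.$$
Hence $\sigma_l\|Q_kv_l\|^2\le24\tau_k\|W_kv_l\|^2$.

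The three traces are sums of $\|Q_kv_l\|^2$ with weights $\sigma_l$, $\sigma_l\theta_l$ and $(\sigma_l+\tau_k)\theta_l^2$. When $\sigma_l\ge2\tau_k$, each weight is $\lesssim\sigma_l$, so these indices contribute $\lesssim\tau_k\|W_k\|_F^2$. All other indices satisfy $l\gtrsim k$. Their weights sum to at most constant multiples of $\tau_kk$, $\tau_kk^{1-\delta}$ and $\tau_kk^{1-2\delta}$, respectively. ∎

### C.2 Estimating the signal-to-noise matrix

We use two properties of $\mathscr S$. In the basis $(\hat v_i)$, it multiplies entry $(i,j)$ by $(\hat\sigma_i+\hat\sigma_j)/2+\tau_J$. If $k(i,j)=k$, this multiplier is $\gtrsim\tau_k$, and both $\hat v_i$ and $\hat v_j$ lie in the range of $Q_k$. So if $Y$ has entries $\hat v_i^\top Y_{k(i,j)}\hat v_j$ for some matrices $Y_k$, then
$$\|\mathscr S^{-1}Y\|_F^2\lesssim\sum_{k\le J}\tau_k^{-2}\|Q_kY_kQ_k\|_F^2.\tag{9}$$

Next, if a symmetric $Y$ commutes with $\Gamma$ and $Z=\Gamma_J^{-1}Y$, then
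$$\mathscr S^{-1}Y-Z=-\tfrac12\mathscr S^{-1}(\Delta Z)-\tfrac12\mathscr S^{-1}(Z\Delta).\tag{10}$$
The two terms on the right are transposes of each other, so it will suffice to bound the first.

**Lemma 3.** $\mathbb E\big[\|\widehat T-T\|_F^2\,\mathbf 1_{\mathcal G}\big]\lesssim\Phi$.

*Proof.* With $Z=\Gamma_J^{-1}C_M$, decompose
$$\widehat T-T=\mathscr S^{-1}(\widetilde C-C_M)+(\mathscr S^{-1}C_M-Z)+(Z-T).$$

*Sampling noise.* Condition on $\widehat\Gamma$. Each $\widehat C_k$ is unbiased for $C_M$ and independent of $\widehat\Gamma$. By Lemma 5(i), the conditional mean of $\|Q_k(\widehat C_k-C_M)Q_k\|_F^2$ is at most
$$2\sum_nw_{nk}^2\Big(\operatorname{tr}(Q_kC_M)+\frac{\operatorname{tr}(Q_k\Gamma)}{m_n}\Big)^2+\frac2\nu\Big(\sum_n\frac{w_{nk}}{m_n}\Big)^2\big(\operatorname{tr}(Q_k\Gamma)\big)^2.$$
By Cauchy–Schwarz and $N\le3\nu$, the second term is at most three times the first. On $\mathcal G$, Lemma 2 bounds the first by a constant times
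$$\tau_k^2\xi_k^2k^{2\delta}\sum_n\frac{w_{nk}^2}{(m_n\wedge k^\delta)^2}=\frac{\tau_k^2\xi_k^2k^{2\delta}}{P_k}.$$
By (9) and (7), the total contribution is $\lesssim\sum_{k\le J}k^2/P_k$.

*Error in the noise covariance.* The matrices $Z,T,\Gamma_k$ commute and $0\preceq Z\preceq T$. On $\mathcal G$, Lemma 2 gives
$$\|Q_k\Delta ZQ_k\|_F^2\le\|Q_k\Gamma_k^{1/2}\|^2\,\|W_k\|^2\operatorname{tr}(Q_k\Gamma_kZ^2)\lesssim\tau_k^2\|W_k\|^2\xi_k.$$
By (10), (9), (7) and Cauchy–Schwarz, the total contribution is $\lesssim\sum_{k\le J}k^{2-\delta}/V$.

*Regularization bias.* Since $\delta<b+\frac12$,
$$\|Z-T\|_F^2=\sum_l\theta_l^2\Big(\frac{\tau_J}{\sigma_l+\tau_J}\Big)^2\lesssim\sum_ll^{-2\delta}\Big(1\wedge\frac lJ\Big)^{2b}\lesssim J^{-q}.\tag{11}$$
Equation (6) bounds all three contributions by a constant times $\Phi$. ∎

### C.3 Estimating the score

**Lemma 4 (General upper bound).** $\mathbb E\|\widehat A-A^\star\|_\Sigma^2\lesssim\Phi$.

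*Proof.* First work on $\mathcal G$, where $\Sigma$ is dominated by a constant multiple of $\widehat\Gamma_J$. Put $\alpha_i=\hat\sigma_i+\tau_J$. For any $Y$,
$$\|\mathscr S^{-1}Y\|_\Sigma^2\lesssim\sum_{i,j}\frac{4\alpha_i\alpha_j}{(\alpha_i+\alpha_j)^2}(\hat v_i^\top Y\hat v_j)^2.$$
Each weight is at most one. For every $k\le J$, it is also at most
$$4\min\Big\{1,\frac{\alpha_j}{\alpha_i}\Big\}\le4\,\frac{\hat\sigma_j+\tau_k}{\hat\sigma_i+\tau_k}.$$
Together with (8), this yields
$$\|\mathscr S^{-1}Y\|_\Sigma\lesssim\min\big\{\|Y\|_F,\ \|\Gamma_k^{-1/2}Y\Gamma_k^{1/2}\|_F\big\}.\tag{12}$$

Now put $Z=\Gamma_J^{-1}f(T)$ and decompose
$$\widehat A-A^\star=\mathscr S^{-1}\big(f(\widehat T)-f(T)\big)+\big(\mathscr S^{-1}f(T)-Z\big)+(Z-A^\star).$$
The first term contributes $\lesssim\Phi$, by (12) and Lemmas 6 and 3. The squared $\Sigma$-norm of the third term is the sum in (11) with $\theta_l$ replaced by $\kappa_l\le\theta_l$. It is therefore $\lesssim J^{-q}$.

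For the second term, write $Z=\sum_{k\le J}Z_k$. For $k<J$, the matrix $Z_k$ keeps the eigendirections $v_l$ with $k\le l<2k$, and $Z_J$ keeps those with $l\ge J$. On each of these ranges, $\sigma_l+\tau_k\lesssim\sigma_l+\tau_J$. Hence $\|\Gamma_kZ_k\|\lesssim k^{-\delta}$, and (12) gives
$$\|\mathscr S^{-1}(\Delta Z_k)\|_\Sigma\lesssim\|W_k\Gamma_kZ_k\|_F\lesssim k^{-\delta}\|W_k\|_F.$$
By (10), Cauchy–Schwarz, (7) and (6), the second term contributes at most a constant times
$$\mathbb E\Big(\sum_{k\le J}k^{-\delta}\|W_k\|_F\Big)^2\lesssim\sum_{k\le J}\frac{k^{2-\delta}}V\lesssim\Phi.$$

It remains to treat $\mathcal G^c$. We always have
$$\|\widehat A\|_F^2\le\tau_J^{-4}\|\widetilde C\|_F^2\le\tau_J^{-4}\sum_{k\le J}\|\widehat C_k\|_F^2.$$
The last expression is independent of $\widehat\Gamma$, and $\mathbb E\|\widehat C_k\|_F^2\lesssim1$ because $\operatorname{tr}\Sigma\lesssim1$. Also $\|A^\star\|_\Sigma\lesssim1$. The contribution of $\mathcal G^c$ is therefore $\lesssim J^{4b+1}e^{-cV}\lesssim1/V\lesssim\Phi$. ∎

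## D Auxiliary Lemmas

**Lemma 5 (Gaussian sample covariances).** Let $g_1,\dots,g_\nu$ be independent $\mathcal N(0,B)$ vectors, and put $\widehat B=\nu^{-1}\sum_ig_ig_i^\top$.

(i) $\mathbb E\|\widehat B-B\|_F^2=\big((\operatorname{tr}B)^2+\operatorname{tr}B^2\big)/\nu\le2(\operatorname{tr}B)^2/\nu$.

(ii) $\mathbb E\|\widehat B-B\|_F^4\lesssim(\operatorname{tr}B)^4/\nu^2$.

(iii) If $\|B\|\le1$ and $t\ge1$, then with probability at least $1-e^{-t}$,
$$\|\widehat B-B\|\lesssim\sqrt{\frac{\operatorname{tr}B+t}\nu}+\frac{\operatorname{tr}B+t}\nu.$$

*Proof.* Part (i) follows from independence and $\mathbb E\|g_1\|^4=(\operatorname{tr}B)^2+2\operatorname{tr}B^2$. Each entry of $\widehat B-B$ is a Gaussian polynomial of degree two. By hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. Minkowski's inequality and (i) then give (ii). Part (iii) is the concentration inequality of Koltchinskii and Lounici (2017), specialized to $\|B\|\le1$. ∎

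**Lemma 6 (Lipschitz matrix functions).** Let $X,Y$ be symmetric, and let $h$ be $\ell$-Lipschitz on a set containing both spectra. Then $\|h(X)-h(Y)\|_F\le\ell\|X-Y\|_F$.

*Proof.* If $(x_i,e_i)$ and $(y_j,e'_j)$ are the eigenpairs of $X$ and $Y$, then
$$\|h(X)-h(Y)\|_F^2=\sum_{i,j}\big(h(x_i)-h(y_j)\big)^2\langle e_i,e'_j\rangle^2.$$
Compare this term by term with the same identity for $h(x)=x$. ∎
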